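# The Number of Candidate Smoothers Needed for Root-n Partial Regression

Claude

*Autonomous unpublished manuscript*

Consider the partly linear model $E(Y\mid \mathbf X,B)=\alpha B+m(\mathbf X)$, where $\mathbf X\in[0,1]^d$ and both $m$ and $E(B\mid\mathbf X)$ have Hölder smoothness $p$. Partial regression estimates $\alpha$ from the residuals of two smooths, one of $B$ and one of $Y$. We allow the pair of smoothers to be selected from $L_n$ candidates by an arbitrary rule that sees all the data. Suppose that $d/4<p<d/2$, that standard moment conditions hold, and that the selected fits must have the optimal rate at the design points. Then root-$n$ estimation is possible if and only if $L_n$ is at least of order $n^{(d-2p)/(4p+2d)}$. If the candidates are odd and uniformly Lipschitz, selection does not improve the worst-case rate at all while $\log L_n=o(n^{d/(2p+d)})$, and the root-$n$ rate becomes attainable when $\log L_n$ is a large multiple of $n^{d/(2p+d)}$. Both results extend to undersmoothed fits. The main tool is an anti-concentration inequality for inner products of vectors computed separately from correlated samples.

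*Key words and phrases:* partly linear models, smoother selection, undersmoothing, lower bounds, anti-concentration.

## 1. INTRODUCTION

Suppose that a real response $Y$, a real regressor $B$ and a covariate $\mathbf X\in[0,1]^d$ satisfy

$$E(Y\mid \mathbf X,B)=\alpha B+m(\mathbf X),\tag{1.1}$$

where $m$ and $u(\mathbf x)=E(B\mid\mathbf X=\mathbf x)$ have smoothness $p$. The partial regression method smooths $B$ and $Y$ on $\mathbf X$ and regresses one set of residuals on the other. Its attraction is that the same two smooths can yield an optimal estimate of $m$ and a root-$n$ estimate of $\alpha$. Our aim is to determine how far this property extends when the smoothers are chosen jointly from the data.

Rice [14] found that partial splines must in general be undersmoothed to estimate $\alpha$ at the root-$n$ rate, and Speckman [16] showed that partial regression avoids this. Hamilton and Truong [8] replaced kernel smoothers by local linear ones for $p=d=2$. They noted in their Remark 3 that the conclusions extend to $p>d/2$. With undersmoothing, $p>d/4$ is enough (Donald and Newey [7]). Between the two thresholds one may hope to replace undersmoothing by a careful selection of smoothers. Data-driven selection has been studied by Chen and Shiau [3] for splines, and by Cui and Tchetgen Tchetgen [5] for the general learners of double machine learning [4].

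The closest lower bounds are due to McGrath and Mukherjee [12]. They treat the expected conditional covariance, which is the target of the numerator in partial regression. For wavelet projections of nonrandom dimension $k$, they obtain an approximation bias of exact order $k^{-2p/d}$ and determine when prediction-optimal tuning fails. See McClean *et al.* [11] for upper bounds with other linear smoothers, and Derumigny and Schmidt-Hieber [6] for bounds on the bias of a general function estimate. Structure-agnostic bounds such as [1] answer a different question, since they take the fits as given and optimize the final estimate.

A bound on the bias of each candidate does not settle the selection problem. A badly biased candidate may still be almost exact with probability $1/L$, and a good rule could then succeed with $L$ candidates. We therefore bound the *density* of each candidate's error under a suitable prior. This shows that $L$ candidates reduce the error by at most a factor of order $L$, as long as it exceeds the root-$n$ level. For odd Lipschitz smoothers, we show that selection gains nothing in the worst case until the library is exponentially large in a power of $n$, when the fits are rate-optimal and $p<d/2$. Examples show that both bounds are sharp for $p>d/4$. We know of no earlier lower bound that allows such selection.

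Section 2 defines the procedures. Section 3 states the lower bounds and the matching examples, and Section 4 contains the proofs.

## 2. METHOD

The data are $n$ independent copies $(\mathbf X_i,B_i,Y_i)$ of $(\mathbf X,B,Y)$. Set $\eta=B-u(\mathbf X)$ and $\varepsilon=Y-\alpha B-m(\mathbf X)$. Write $\mathbf B,\mathbf Y,\boldsymbol\eta,\boldsymbol\varepsilon,\mathbf U,\mathbf M$ for the $n$-vectors of sample values of $B,Y,\eta,\varepsilon,u,m$, and set $\mathbf V=\alpha\mathbf U+\mathbf M$. The norm $\|\cdot\|$ is Euclidean.

A *smoother* is any measurable map from $\mathbb R^n$ to $\mathbb R^n$. It may depend on the design $\mathbf X_1,\dots,\mathbf X_n$ and on an external randomization. Nonlinear and cross-fitted learners are thus included. A *library* consists of $L_n$ pairs of smoothers $(F_l,G_l)$. The $l$th candidate estimate is

$$\hat\alpha_l=\frac{T_l}{\|\mathbf B-F_l(\mathbf B)\|^2},\qquad T_l=\{\mathbf B-F_l(\mathbf B)\}'\{\mathbf Y-G_l(\mathbf Y)\},$$

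with $0/0=0$. A *procedure* is a library together with an index $\hat l$, which may be any function of all the data and the randomization. It reports

$$\hat\alpha=\hat\alpha_{\hat l},\qquad \hat{\mathbf M}=G_{\hat l}(\mathbf Y)-\hat\alpha F_{\hat l}(\mathbf B).$$

We say that it has *accuracy* $k_n$ if

$$\|F_{\hat l}(\mathbf B)-\mathbf U\|^2+\|G_{\hat l}(\mathbf Y)-\mathbf V\|^2=O_p(k_n).\tag{2.1}$$

Nothing is required of the unselected fits. The optimal nonparametric rate (Stone [17]) corresponds to $k_n=n^{d/(2p+d)}$, and larger values permit undersmoothing.

The basic example is the local polynomial smoother $\mathbf S$ with bandwidth $0<h\le1$. Let the kernel satisfy $c_01\{\|\mathbf x\|\le c_0\}\le K(\mathbf x)\le c_0^{-1}1\{\|\mathbf x\|\le1\}$ for some $c_0>0$. Set $(\mathbf S\mathbf v)_i=\pi(\mathbf X_i)$, where $\pi$ minimizes

$$\sum_jK\{(\mathbf X_j-\mathbf X_i)/h\}\{v_j-\pi(\mathbf X_j)\}^2$$

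over polynomials of degree at most $\lceil p\rceil-1$. The value $\pi(\mathbf X_i)$ is unique because $K(0)>0$. For $p=d=2$, the single pair $(\mathbf S,\mathbf S)$ gives the estimates of [8] with a scalar bandwidth.

## 3. RESULTS

Fix $p>0$, $C_0\ge2$ and $0<\delta\le1$. The first two conditions define the model.

*Condition 1.* $|\alpha|\le C_0$, and $m$ and $u$ have Hölder norm of order $p$ at most $C_0$. This norm bounds the derivatives up to order $\lceil p\rceil-1$, and the Hölder constants of exponent $p-\lceil p\rceil+1$ of the highest ones.

*Condition 2.* $E(\eta^2\mid\mathbf X)$ and $E(\varepsilon^2\mid\mathbf X,B)$ are at least $1/C_0$. Also, $E(|\eta|^{2+\delta}\mid\mathbf X)$ and $E(|\varepsilon|^{2+\delta}\mid\mathbf X,B)$ are at most $C_0$.

Let $\mathcal P$ be the class of distributions satisfying (1.1) and Conditions 1 and 2. The lower bounds use only the subclass $\mathcal P_0$ in which $\alpha=0$, $\mathbf X$ is uniform, $\eta$ and $\varepsilon$ are standard normal, and $\mathbf X,\eta,\varepsilon$ are independent. An $O_p$ or $o_p$ statement made *over* a class holds uniformly in that class.

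The next condition gives the range of accuracies considered.

*Condition 3.* $k_n\ge n^{d/(2p+d)}$ and $n^{-1}k_n\log n\to0$.

Set

$$\Delta_n=k_n^{-2p/d},\qquad \nu_n=n^2\Delta_n^2/k_n,\qquad \alpha^\circ=\alpha+\boldsymbol\eta'\boldsymbol\varepsilon/\boldsymbol\eta'\boldsymbol\eta .$$

Condition 3 implies $n\Delta_n\le k_n$ and $\nu_n\le k_n$. The oracle estimate $\alpha^\circ$ is partial regression with the true regression functions. It is root-$n$ consistent and asymptotically normal. By Lemma 5 below, the pair $(\mathbf S,\mathbf S)$ with $h=k_n^{-1/d}$ has accuracy $k_n$ and satisfies

$$\hat\alpha-\alpha^\circ=O_p(\Delta_n)+o_p(n^{-1/2})\quad\text{over }\mathcal P.\tag{3.1}$$

The first theorem limits the improvement on (3.1) that selection can bring.

**THEOREM 1.** *Assume Condition 3, and let a procedure with $L_n$ candidates have accuracy $k_n$ over $\mathcal P_0$.*

*(a) If $b_n\ge n^{-1/2}$ and $\hat\alpha-\alpha=O_p(b_n)$ over $\mathcal P_0$, then $\Delta_n/L_n=O(b_n)$. This remains true if the accuracy and the rate $b_n$ are assumed only at each fixed distribution in $\mathcal P_0$.*

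*(b) If $\hat\alpha-\alpha^\circ=o_p(n^{-1/2})$ over $\mathcal P_0$, then $\Delta_n/L_n=o(n^{-1/2})$.*

The proof is in subsection 4.1. Both parts are sharp for $p>d/4$, as the following example shows.

**THEOREM 2.** *Assume Condition 3 and $p>d/4$. For every sequence $L_n\geq 1$ there is a procedure with $L_n$ candidates that, over $\mathcal P$, has accuracy $k_n$ and satisfies*

$$\hat\alpha-\alpha^\circ=O_p(\Delta_n/L_n)+o_p(n^{-1/2}).$$

The construction is in subsection 4.2. The answer changes when the smoothers are required to be stable.

*Condition 4.* There is a constant $\Lambda$, free of $n$, the design and the randomization, such that every smoother $F$ in the library satisfies

$$F(-\mathbf v)=-F(\mathbf v),\qquad\|F(\mathbf v)-F(\mathbf w)\|\le\Lambda\|\mathbf v-\mathbf w\|.$$

The smoothers $\mathbf S$ satisfy this at all bandwidths, by Lemma 4. So does least squares with any even closed convex penalty, since a proximal map is nonexpansive. Smoothing splines, the lasso and trend filtering are examples.

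**THEOREM 3.** *Assume Conditions 3 and 4, $\sqrt n\Delta_n\to\infty$ and $\log L_n=o(\nu_n)$. If the procedure has accuracy $k_n$ and $\hat\alpha-\alpha=O_p(b_n)$, both over $\mathcal P_0$, then $\Delta_n=O(b_n)$.*

The proof is in subsection 4.3. In view of (3.1), no such procedure has a better rate than a single local polynomial smoother. The last theorem shows that the whole gain arrives when $\log L_n$ reaches the order $\nu_n$.

**THEOREM 4.** *Assume Condition 3, $p>d/4$ and $\sqrt n\Delta_n\to\infty$. There is a procedure with linear smoothers $F_l=G_l$, satisfying Condition 4 and $\log L_n=O(\nu_n)$, that has accuracy $k_n$ and satisfies $\hat\alpha-\alpha^\circ=o_p(n^{-1/2})$ over $\mathcal P$.*

The construction is in subsection 4.4. In Theorems 2 and 4, (2.1) and the rate for $\hat\alpha$ also give $\|\hat{\mathbf M}-\mathbf M\|^2=O_p(k_n)$.

*Further Remarks.* 1. Take $k_n=n^{d/(2p+d)}$, so that there is no undersmoothing. Then

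$$\sqrt n\Delta_n=n^{(d-2p)/(4p+2d)},\qquad\nu_n=n^{d/(2p+d)}.$$

For example, let $p=2$ and $d=6$. Local linear partial regression has error $n^{-2/5}$. Reaching $n^{-1/2}$ takes order $n^{1/10}$ unrestricted candidates, or a stable library with $\log L_n$ of order $n^{3/5}$. At $p=d/2$, uniform equivalence to the oracle is attainable exactly when $L_n\to\infty$.

2. In Theorem 3, $\nu_n/\log n\to\infty$, so every stable library of polynomial size is covered. With the uniform kernel on a ball, at most $n^2$ different matrices $\mathbf S$ arise as $h$ varies. The theorem then covers every data-driven choice of the two bandwidths.

3. The rules in Theorems 2 and 4 consult an undersmoothed pilot estimate of $\alpha$, which the lower bounds permit. They are meant to establish sharpness and are not proposed for practice. We do not claim sharpness in $L_n$ for $p\le d/4$.

4. In [8], the restriction $p>d/2$ comes from the requirement $nh^{2d}\to\infty$ in the variance bound. Lemma 5 needs only $nh^d\to\infty$. The remaining obstacle is a bias term of order $h^{2p}$. This term is missing from Theorem 1 of [8], whose Lemma 5 gives $\|(\mathbf I-\mathbf S)\mathbf M\|$ the order of a single coordinate. The omission does not affect asymptotic normality at the bandwidth $n^{-1/6}$ recommended there.

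## 4. PROOFS

Lemmas 1–3 serve the lower bounds, and Lemmas 4 and 5 serve the examples. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

Let $a_1,\dots,a_N>0$, with $a=\max_j a_j\le1/2$. For $|t|\le1$, let $(\xi_j,\zeta_j)$ be independent pairs of uniform random signs with $E\xi_j\zeta_j=t$. Let $x_j$ and $y_j$ be $a_j\xi_j$ and $a_j\zeta_j$ plus independent standard normal errors. Both have the law $\mu_j=\frac12N(a_j,1)+\frac12N(-a_j,1)$.

Write $E_0$ for expectation when $t=0$. The density of $N(\pm a_j,1)$ with respect to $\mu_j$ is $1\pm\tanh(a_j\,\cdot)$. Hence the density of $(x,y)$ with respect to its law at $t=0$ is

$$\prod_j(1+t\chi_j),\qquad\chi_j=\tanh(a_jx_j)\tanh(a_jy_j).\tag{4.1}$$

Say that $z(x,y)$ has *size at most* $\Gamma$ if $z=f(x)'g(y)$ for real vector functions with $\sup\|f\|\cdot\sup\|g\|\le\Gamma$. This is the factorization norm used in communication complexity [10]. Bounds on size add under sums, by rescaling and concatenating the vectors. They multiply under products, by taking tensor products.

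The first lemma is Witsenhausen's tensorization argument [18], applied to complex kernels.

**LEMMA 1.** *Let $D_j(x_j,y_j)$ be bounded complex functions, odd in each argument, with $E_0|D_j|^2\le\gamma^2\le1$. Let $z=f(x)'g(y)$ with $\sup\|f\|\cdot\sup\|g\|\le\Gamma$. Then*

$$\Big|E_0\Big[z\prod_j(1+D_j)\Big]\Big|\le\Gamma .$$

*If $E_0f=0$, the bound improves to $\gamma\Gamma$.*

*Proof.* The operator on $L^2(\mu_j)$ with kernel $1+D_j$ fixes constants. It preserves the functions of mean zero and has norm at most $\gamma$ on them. The tensor product of these operators therefore fixes constants, preserves their orthogonal complement, and has norm at most $\gamma$ there. Apply this to each coordinate of $f$ and $g$, and sum by the Cauchy–Schwarz inequality. ∎

The next lemma is the main step. Anti-concentration of the inner product of independent vectors drawn from large sets is studied in [2, 13]. Here the vectors are arbitrary functions of correlated samples, and the correlation is random.

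**LEMMA 2.** *Let $t$ have density $w(t)=48(1/16-t^2)$ on $[-1/4,1/4]$, and let $(x,y)$ follow (4.1) given $t$. If $z$ has size at most $\Gamma>0$ and $A\ge24a^2\Gamma$, then $At+z$ has a density bounded by $12/A$.*

*Proof.* Set $\rho=6a^2\le3/2$. Since $2|\chi_j|/\rho\le(x_j^2+y_j^2)/6$,

$$E_0\cosh^2(\chi_j/\rho)\le\tfrac12+\tfrac12\big(E_0e^{x_j^2/6}\big)^2=\tfrac12+\tfrac34e^{a_j^2/2}\le2 .$$

For $\lambda>0$, define the polynomial

$$\Phi_\lambda(t)=E_0\Big[e^{i\lambda z}\prod_j(1+t\chi_j)\Big].$$

We claim that, for complex $t=t_1+it_2$ with $|t|\le1/4$ and $t_2>0$,

$$|\Phi_\lambda(t)|\le\exp(2\rho\Gamma\lambda t_2).\tag{4.2}$$

Set $\theta=2\rho t_2<1$ and $\beta_j=\theta^{-1}\operatorname{arsinh}(2t_2\chi_j)$, so that $|\beta_j|\le|\chi_j|/\rho$. For complex $s$, let

$$D_j(s)=t_1\chi_j+\tfrac12\sin(s\beta_j),\qquad H(s)=E_0\Big[e^{i\lambda z}\prod_j\{1+D_j(s)\}\Big].$$

Each $D_j(s)$ is bounded and is odd in $x_j$ and in $y_j$. The function $H$ is entire. Since $D_j(i\theta)=t\chi_j$, we have $H(i\theta)=\Phi_\lambda(t)$.

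For real $s$, the $D_j(s)$ are real with $|D_j(s)|\le3/4$. The product is then a probability density, and so $|H(s)|\le1$.

For $0\le\operatorname{Im}s\le1$, we have $|\sin(s\beta_j)|\le\cosh(\chi_j/\rho)$. Therefore

$$\{E_0|D_j(s)|^2\}^{1/2}\le\tfrac14+2^{-1/2}<1 .$$

Expand $e^{i\lambda z}$ in powers of $z$. As $z^r$ has size at most $\Gamma^r$, Lemma 1 gives $|H(s)|\le e^{\lambda\Gamma}$ throughout this strip. Hadamard's three-lines theorem now gives $|H(i\theta)|\le e^{\theta\lambda\Gamma}$, which is (4.2).

The characteristic function of $At+z$ is

$$\Psi(\lambda)=\int_{-1/4}^{1/4}w(t)e^{i\lambda At}\Phi_\lambda(t)\,dt .$$

The integrand extends to an entire function, so the path can be moved to the semicircle $t=e^{i\omega}/4$, $0\le\omega\le\pi$. There $|w(t)|=6\sin\omega$. By (4.2) and $2\rho\Gamma\le A/2$,

$$|\Psi(\lambda)|\le\frac32\int_0^\pi\sin\omega\,\exp(-\lambda A\sin\omega/8)\,d\omega .$$

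Thus $\int_0^\infty|\Psi(\lambda)|\,d\lambda\le12\pi/A$. Since $|\Psi|$ is even, Fourier inversion completes the proof. ∎

We now embed (4.1) in the regression model. The prior is made of bumps with correlated signs, of the kind used by Robins *et al.* [15].

Fix $\tau\ge1$ and $0<\kappa\le1$. Let $J=\lceil(1152^2\tau k_n)^{1/d}\rceil$, and divide $[0,1]^d$ into $N=J^d$ congruent cubes. Take a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$, and let $\varphi_j$ be its copy on the $j$th cube. Set

$$u=\kappa J^{-p}\sum_j\xi_j\varphi_j,\qquad m=\kappa J^{-p}\sum_j\zeta_j\varphi_j .$$

These functions have Hölder norm at most $C\kappa$, so they define members of $\mathcal P_0$ when $\kappa$ is small. Write $\Pr$ for the joint law of the parameters and the data.

Set $a_j^2=\kappa^2J^{-2p}\sum_i\varphi_j^2(\mathbf X_i)$ and $A=\sum_ja_j^2=\|\mathbf U\|^2=\|\mathbf M\|^2$. By Bernstein's inequality and Condition 3, with probability tending to one every $a_j^2$ lies between one half and twice their common mean. On that event,

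$$cn\Delta_n\le A\le n\Delta_n\le k_n,\qquad a^2\le4A/N\le1/4,\tag{4.3}$$

where $c$ depends on $\tau$ and $\kappa$. We condition on such a design and on the external randomization. All bounds below are uniform in both.

Let $\mathbf W$ be the $n\times N$ matrix whose orthonormal columns are the normalized vectors $(\varphi_j(\mathbf X_i))_{i\le n}$. Write

$$x=\mathbf W'\mathbf B,\quad y=\mathbf W'\mathbf Y,\quad\mathbf B^\perp=\mathbf B-\mathbf Wx,\quad\mathbf Y^\perp=\mathbf Y-\mathbf Wy .$$

Given $t$, the pair $(x,y)$ follows (4.1). The centered normal vectors $\mathbf B^\perp$ and $\mathbf Y^\perp$ are independent of each other and of $(t,x,y)$.

Let $[\mathbf v]_r$ be the projection of $\mathbf v$ on the ball of radius $r$ about the origin. Define

$$f_l=[F_l(\mathbf B)]_{2\sqrt{\tau k_n}},\qquad g_l=[G_l(\mathbf Y)]_{2\sqrt{\tau k_n}},$$

$$z_l=f_l'g_l-f_l'\mathbf W[y]_{2\sqrt N}-g_l'\mathbf W[x]_{2\sqrt N},\qquad e_l=f_l'\mathbf Y^\perp+g_l'\mathbf B^\perp .$$

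As a function of $(\mathbf B,\mathbf Y)$, $z_l$ has size at most $4\tau k_n+8\sqrt{\tau k_nN}\le N/96$. With $\Gamma=N/96$, (4.3) gives

$$24a^2\Gamma\le A.\tag{4.4}$$

Given $\mathbf B$, the variable $f_l'\mathbf Y^\perp$ is centered normal with variance at most $4\tau k_n$. The same holds for $g_l'\mathbf B^\perp$ given $\mathbf Y$. Hence

$$\Pr(|e_l|>v)\le4\exp\{-v^2/(32\tau k_n)\},\qquad v>0.\tag{4.5}$$

Call $l$ *accurate* if $\|F_l(\mathbf B)-\mathbf U\|^2+\|G_l(\mathbf Y)-\mathbf M\|^2\le\tau k_n$. For such $l$ we have $f_l=F_l(\mathbf B)$ and $g_l=G_l(\mathbf Y)$. Also, $\|x\|$ and $\|y\|$ are at most $2\sqrt N$ with probability tending to one. On this event every accurate $l$ satisfies $T_l=\mathbf B'\mathbf Y+z_l-e_l$, that is,

$$T_l=\boldsymbol\eta'\boldsymbol\varepsilon+At+z_l-e_l+e_0,\tag{4.6}$$

where $e_0=(\mathbf U'\mathbf M-At)+\mathbf U'\boldsymbol\varepsilon+\boldsymbol\eta'\mathbf M$. These three terms are uncorrelated, and $Ee_0^2\le3A=o(n)$. Finally, by the triangle inequality,

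$$\|\mathbf B-F_l(\mathbf B)\|^2=n\{1+o_p(1)\}\quad\text{uniformly in accurate }l.\tag{4.7}$$

**LEMMA 3.** *Assume Condition 3, let $t$ have density $w$, and let $\liminf v_n/\sqrt n>0$. For every library,*

$$\Pr\big(|T_l-\boldsymbol\eta'\boldsymbol\varepsilon|\le v_n\text{ for some accurate }l\big)\le\frac{CL_nv_n}{n\Delta_n}+o(1),$$

*where $C$ depends only on $\tau,\kappa,p,d$ and $\varphi$.*

*Proof.* We may assume $L_n\le n$, since otherwise the right side exceeds one for large $n$. By (4.5) and Condition 3, $|e_0|$ and all the $|e_l|$ are at most $v_n$ with probability tending to one. By (4.6), the event in question then implies $|At+z_l|\le3v_n$ for some $l$.

Conditionally on $\mathbf B^\perp$ and $\mathbf Y^\perp$, Lemma 2 applies by (4.4). It bounds the probability of this inequality by $72v_n/A$ for each $l$. Sum over $l$ and use (4.3). ∎

We turn to the local polynomial smoother. Set $\mathbf R=\mathbf I-\mathbf S$.

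**LEMMA 4.** *Under Condition 1, for every design in $[0,1]^d$ and every $0<h\le 1$,*

$$\|\mathbf S\|_{\rm op}\le C,\qquad\operatorname{tr}(\mathbf S\mathbf S')\le Ch^{-d},\qquad\|\mathbf R\mathbf U\|^2+\|\mathbf R\mathbf M\|^2\le Cnh^{2p}.$$

*Proof.* Partition $[0,1]^d$ into $O(h^{-d})$ congruent cubes $Q$ of diameter between $ch$ and $c_0h$. Let $Q^+$ be the set of points within distance $h$ of $Q$. Each point belongs to at most $C$ of the sets $Q^+$.

For $\mathbf X_i\in Q$, let $\ell_i$ be its leverage in the unweighted polynomial regression on the design points in $Q$. These leverages sum to the rank of that regression, so $\sum_{\mathbf X_i\in Q}\ell_i\le C$. If $\pi$ is the local fit to $\mathbf v$ at $\mathbf X_i$, then

$$(\mathbf S\mathbf v)_i^2\le\ell_i\sum_{\mathbf X_j\in Q}\pi(\mathbf X_j)^2\le c_0^{-2}\ell_i\sum_{\mathbf X_j\in Q^+}v_j^2 .\tag{4.8}$$

The second inequality holds because the weights on $Q$ are at least $c_0$ and a weighted projection contracts the weighted norm.

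Summing (4.8) over $i$ gives the first bound. It also shows that row $i$ of $\mathbf S$ has squared norm at most $C\ell_i$, which gives the second. For the third, note that $\mathbf R$ annihilates polynomials of the fitted degree. For each $Q$, apply (4.8) to the Taylor remainder of $u$ or $m$ about a point of $Q$, which is $O(h^p)$ on $Q^+$. Then sum over $i$ and $Q$. ∎

Set $r_h^2=h^{2p}+(nh^d)^{-1}$ and $\mathbf Z=\mathbf M+\boldsymbol\varepsilon$.

**LEMMA 5.** *The following hold uniformly over $\mathcal P$. First,*

$$E\|\mathbf R\mathbf B-\boldsymbol\eta\|^2+E\|\mathbf R\mathbf Z-\boldsymbol\varepsilon\|^2\le Cnr_h^2.\tag{4.9}$$

*Second, if $\mathbf D$ is the diagonal indicator matrix of a nonrandom set of $j$ indices, then*

$$(\mathbf R\mathbf B)'\mathbf D\mathbf R\mathbf Z=\boldsymbol\eta'\mathbf D\boldsymbol\varepsilon+(\mathbf R\mathbf U)'\mathbf D\mathbf R\mathbf M+\mathcal E,\tag{4.10}$$

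*where $E|(\mathbf R\mathbf U)'\mathbf D\mathbf R\mathbf M|\le Cjh^{2p}$ and $E\mathcal E^2\le Cjr_h^2$. Third, if $r_h\to0$, the pair $(\mathbf S,\mathbf S)$ has accuracy $nr_h^2$ and satisfies $\hat\alpha-\alpha^\circ=O_p(h^{2p})+o_p(n^{-1/2})$.*

*Proof.* We have $\mathbf R\mathbf B-\boldsymbol\eta=\mathbf R\mathbf U-\mathbf S\boldsymbol\eta$ and $\mathbf R\mathbf Z-\boldsymbol\varepsilon=\mathbf R\mathbf M-\mathbf S\boldsymbol\varepsilon$. So (4.9) follows from Lemma 4. Identity (4.10) holds with

$$\mathcal E=\boldsymbol\eta'\mathbf R'\mathbf D\mathbf R\mathbf M+\{\mathbf R'\mathbf D(\mathbf R\mathbf B-\boldsymbol\eta)-\mathbf S'\mathbf D\boldsymbol\eta\}'\boldsymbol\varepsilon .$$

Taking conditional variances and using $\|\mathbf R\|_{\rm op}\le C$, we get

$$E\mathcal E^2\le CE\{\|\mathbf D\mathbf R\mathbf M\|^2+\|\mathbf D(\mathbf R\mathbf B-\boldsymbol\eta)\|^2+\operatorname{tr}(\mathbf D\mathbf S\mathbf S')\}.$$

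By exchangeability, each expectation is $j/n$ times its value at $\mathbf D=\mathbf I$. The same is true of $E\|\mathbf D\mathbf R\mathbf U\|^2$. This proves the second assertion.

The errors of the two fits are $\boldsymbol\eta-\mathbf R\mathbf B$ and $\alpha(\boldsymbol\eta-\mathbf R\mathbf B)+\boldsymbol\varepsilon-\mathbf R\mathbf Z$, so (4.9) gives the accuracy. Condition 2 gives $\boldsymbol\eta'\boldsymbol\eta/n=E\eta^2+o_p(1)$ and $\boldsymbol\eta'\boldsymbol\varepsilon=O_p(\sqrt n)$. Now apply (4.9), and (4.10) with $\mathbf D=\mathbf I$, to

$$\hat\alpha-\alpha=(\mathbf R\mathbf B)'\mathbf R\mathbf Z/\|\mathbf R\mathbf B\|^2 .\qquad∎$$

### 4.1. Proof of Theorem 1

Consider (a) under the uniform hypotheses. Choose $\tau$ so that, for all large $n$ and throughout $\mathcal P_0$,

$$P(\hat l\text{ is accurate})\ge3/4,\qquad P(|\hat\alpha|\le\tau b_n)\ge3/4.\tag{4.11}$$

These inequalities then hold under $\Pr$. By Chebyshev's inequality, $|\boldsymbol\eta'\boldsymbol\varepsilon|\le2\sqrt n$ with probability at least $3/4$. In view of (4.7), with probability at least $1/4-o(1)$ the index $\hat l$ is accurate and

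$$|T_{\hat l}-\boldsymbol\eta'\boldsymbol\varepsilon|\le2\tau nb_n+2\sqrt n\le4\tau nb_n .$$

Lemma 3 gives $1/4-o(1)\le4C\tau L_nb_n/\Delta_n$, as required.

Suppose next that the hypotheses hold only at each fixed distribution. For an integer $\tau$, let $\Theta_\tau$ be the set of admissible pairs $(u,m)$ at which (4.11) holds for all $n\ge\tau$. This set is closed in the Hölder norm. Indeed, for fixed $n$ the law of the data is continuous in total variation, and accuracy is a closed condition on $(\mathbf U,\mathbf M)$.

The sets $\Theta_\tau$ cover a ball in a Banach space. By Baire's theorem, one of them contains a ball, with center $(u_0,m_0)$, say. Translate the prior to this center, and take $\kappa$ small enough that it is supported in the ball. Subtract the sample values $\mathbf U_0$ and $\mathbf M_0$ from the data, and replace the smoothers by $F_l(\cdot+\mathbf U_0)-\mathbf U_0$ and $G_l(\cdot+\mathbf M_0)-\mathbf M_0$. Residuals and fitting errors are unchanged, so the preceding argument applies.

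For (b), choose $\tau$ to satisfy the first inequality in (4.11). When $\hat l$ is accurate, the hypothesis and (4.7) give $T_{\hat l}=\boldsymbol\eta'\boldsymbol\varepsilon+o_p(\sqrt n)$. Lemma 3 with $v_n=\gamma\sqrt n$ yields

$$3/4\le C\gamma\liminf_n L_n/(\sqrt n\Delta_n)$$

for every $\gamma>0$. Since $C$ does not depend on $\gamma$, this proves (b). ∎

### 4.2. Proof of Theorem 2

Since $p>d/4$, there is a bandwidth with $nh^d\to\infty$ and $nh^{4p}\to0$. By Lemma 5 it yields a pilot estimate $\check\alpha=\alpha^\circ+o_p(n^{-1/2})$. Given any library, select the candidate nearest to $\check\alpha$. Then

$$|\hat\alpha-\alpha^\circ|\le\min_l|\hat\alpha_l-\alpha^\circ|+o_p(n^{-1/2}).\tag{4.12}$$

From now on let $h=k_n^{-1/d}$, so that $h^{2p}=\Delta_n$ and $nr_h^2\le2k_n$. Set $\beta=(\mathbf R\mathbf U)'\mathbf R\mathbf M$. By Lemmas 4 and 5, there is a constant $C_1$ such that

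$$(\mathbf R\mathbf B)'\mathbf R\mathbf Z=\boldsymbol\eta'\boldsymbol\varepsilon+\beta+o_p(\sqrt n),\qquad|\beta|\le C_1n\Delta_n.\tag{4.13}$$

The matrix $\mathbf R$ annihilates constants and is therefore singular. Choose a vector $\mathbf e$, depending only on the design, with $\mathbf R'\mathbf e=0$ and $\|\mathbf e\|^2=n\Delta_n$. Let $\gamma_l$ be the midpoints of $L_n$ equal subintervals of $[-C_0-C_1,\,C_0+C_1]$, and set

$$F_l(\mathbf v)=\mathbf S\mathbf v-\mathbf e,\qquad G_l(\mathbf v)=\mathbf S\mathbf v-\gamma_l\mathbf e .$$

Since $n\Delta_n\le k_n$, the squared fitting errors are $O_p(k_n)$ uniformly in $l$. Moreover,

$$\hat\alpha_l-\alpha=\frac{(\mathbf R\mathbf B)'\mathbf R\mathbf Z+(\gamma_l-\alpha)n\Delta_n}{\|\mathbf R\mathbf B\|^2+n\Delta_n}.$$

The denominator is $\boldsymbol\eta'\boldsymbol\eta\{1+o_p(1)\}$. Some $\gamma_l$ lies within $(C_0+C_1)/L_n$ of $\alpha-\beta/(n\Delta_n)$. For that index, (4.13) shows that the numerator is

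$$\boldsymbol\eta'\boldsymbol\varepsilon+O(n\Delta_n/L_n)+o_p(\sqrt n).$$

The theorem follows from (4.12). ∎

### 4.3. Proof of Theorem 3

Choose $\tau$ to satisfy the first inequality in (4.11), and use the prior with $t=1$. The pair $(x_j,y_j)$ now has Lebesgue density proportional to

$$\exp\{-(x_j^2+y_j^2)/2\}\cosh\{a_j(x_j+y_j)\}.$$

The Hessian of its negative logarithm is at least $(1-2a_j^2)\mathbf I\ge\mathbf I/2$. The lower bound $\mathbf I/2$ therefore holds for the joint density of $(\mathbf B,\mathbf Y)$.

Under such a density, a function with Lipschitz constant $\ell$ differs from its mean by more than $v$ with probability at most $2\exp\{-v^2/(4\ell^2)\}$; see Ledoux [9, Chapter 2]. Projection on a ball is nonexpansive. So Condition 4 shows that $z_l$ has Lipschitz constant at most $C\sqrt N$.

We next bound the mean of $z_l$. Write $z_l=f(\mathbf B)'g(\mathbf Y)$ by concatenating its three terms, with $\sup\|f\|\cdot\sup\|g\|\le\Gamma$. The function $f$ is odd and $\mathbf B$ has a symmetric law, so $Ef=0$. Average $f$ over $\mathbf B^\perp$ and $g$ over $\mathbf Y^\perp$. Then apply the second part of Lemma 1, with $D_j=\chi_j$ and $\gamma=2a^2$. By (4.4),

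$$|Ez_l|\le2a^2\Gamma\le A/12 .$$

Together with (4.3) and (4.5), these bounds give

$$\Pr\Big(\max_l|z_l|>A/4\ \text{ or }\ \max_l|e_l|>A/4\Big)\le6L_ne^{-cA^2/N}\le6L_ne^{-c'\nu_n}\to0 .$$

Here we used $\nu_n=(n\Delta_n^2)(n/k_n)\to\infty$ and $\log L_n=o(\nu_n)$.

Since $\sqrt n\Delta_n\to\infty$, both $\boldsymbol\eta'\boldsymbol\varepsilon$ and $e_0$ are $o_p(A)$. By (4.6) and (4.7), with probability tending to one every accurate $l$ has $T_l\ge A/3$ and hence $\hat\alpha_l\ge c\Delta_n$. Thus

$$\Pr(\hat\alpha\ge c\Delta_n)\ge3/4-o(1),$$

although $\alpha=0$. It follows that $\Delta_n=O(b_n)$. ∎

### 4.4. Proof of Theorem 4

Keep $h=k_n^{-1/d}$ and the selection rule of subsection 4.2. For a constant $C_2$ chosen below, set

$$q=\lceil C_2\nu_n\rceil,\qquad j=\lceil k_n/\nu_n\rceil .$$

Then $q\to\infty$, $qj=O(k_n)=o(n)$ and $q\sqrt j\ge C_2n\Delta_n$. For large $n$, fix $q$ disjoint blocks of $j$ indices, with indicator matrices $\mathbf D_1,\dots,\mathbf D_q$. For $I\subset\{1,\dots,q\}$, let

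$$\mathbf D_I=\sum_{b\in I}\mathbf D_b,\qquad F_I=G_I=\mathbf S+\mathbf D_I\mathbf R .$$

This smoother interpolates the observations in the chosen blocks and agrees with $\mathbf S$ elsewhere. The library has $2^q$ members and satisfies Condition 4 by Lemma 4.

By (4.9) and $qj=O(k_n)$, both $\|\mathbf D_I\mathbf R\mathbf B\|^2$ and $\|\mathbf D_I\mathbf R\mathbf Y\|^2$ are $O_p(k_n)$ uniformly in $I$. Hence the procedure has accuracy $k_n$. Set $s_b=(\mathbf R\mathbf B)'\mathbf D_b\mathbf R\mathbf Z$. By (4.13), uniformly in $I$,

$$\hat\alpha_I-\alpha=\frac{\boldsymbol\eta'\boldsymbol\varepsilon+\beta-\sum_{b\in I}s_b+o_p(\sqrt n)}{\boldsymbol\eta'\boldsymbol\eta\{1+o_p(1)\}}.\tag{4.14}$$

It remains to approximate $\beta$ by a subset sum. Use (4.10) to write $s_b=s_b^\circ+\beta_b+\mathcal E_b$, where $s_b^\circ=\boldsymbol\eta'\mathbf D_b\boldsymbol\varepsilon$. Since $p>d/4$, we have $k_n\Delta_n\le\sqrt{k_n}$. Condition 2 and Lemma 5 therefore give

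$$\sum_b(s_b^\circ)^2=O_p(k_n),\qquad\sum_b|\beta_b|=O_p(\sqrt{k_n}),\qquad\sum_b\mathcal E_b^2=O_p(qjr_h^2).$$

As $r_h\to0$ and $\sqrt{k_n}=o(q\sqrt j)$, it follows that

$$\max_b|s_b|=o_p(\sqrt n),\qquad\sum_b|s_b-s_b^\circ|=o_p(q\sqrt j).\tag{4.15}$$

The $s_b^\circ$ are independent, with mean zero and variance at most $Cj$. Condition 2 and Hölder's inequality give $E|\eta\varepsilon|\ge c$. By the Marcinkiewicz–Zygmund inequality,

$$E|s_b^\circ|\ge cE\Big(\sum_{i=1}^j\eta_i^2\varepsilon_i^2\Big)^{1/2}\ge c\sqrt j\,E|\eta\varepsilon|\ge4c_1\sqrt j,$$

where $c_1>0$ does not depend on $C_2$. The positive and negative parts of $s_b^\circ$ thus each have mean at least $2c_1\sqrt j$.

By Chebyshev's inequality and (4.15), with probability tending to one the positive $s_b$ sum to at least $c_1q\sqrt j$, and the negative $s_b$ sum to at most $-c_1q\sqrt j$. Take $C_2=C_1/c_1$, so that $c_1q\sqrt j\ge|\beta|$. Adding terms with the sign of $\beta$ one at a time, we reach a set $I$ with

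$$\Big|\beta-\sum_{b\in I}s_b\Big|\le\max_b|s_b|=o_p(\sqrt n).$$

The theorem now follows from (4.12) and (4.14). ∎
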